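\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{When Is Distribution-Constrained Optimal Stopping Path-Dependent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when optimal stopping of a one-dimensional Brownian motion, with a prescribed law for the stopping time, requires path-dependent strategies. The payoff is a continuous function $f$ of the stopped position with polynomial growth. The law has the matching moment and no mass at zero. An optimizer always exists in the Brownian filtration. For each $f$, either an exit time from a moving interval is optimal for every law and starting point, or for some law and starting point hitting times cannot even approach the value. The first alternative is rigid: if $f$ is differentiable and not quadratic on any interval, it holds exactly when $f'$ is convex, concave, or convex--concave and centrally symmetric. The optimizer then solves an inverse first-passage problem. We also show that hitting times approach the value, for all payoffs and all laws carried by a given Borel set of dates, exactly when that set has zero Riesz capacity of order $1/2$. We apply these results to model-free option bounds with an outlook on volatility.
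\end{abstract}

\section{Introduction}

This paper concerns the problem of maximizing $\E[f(x_0+W_\tau)]$ over stopping times $\tau$ of a Brownian motion $W$ which have a given law $\mu$. Bayraktar and Miller \cite{BM} characterized its value by iterated stochastic control when $\mu$ has finite support, and K\"allblad \cite{Kallblad} proved a dynamic programming principle for general $\mu$ in a weak formulation. Two questions about the optimal strategy were raised in \cite{BM}. One is whether it must depend on the path, as numerical experiments there suggested. The other is how the problem relates to the inverse first-passage problem, which asks for a boundary whose hitting time has law $\mu$ (e.g.\ \cite{Anulova,CCCS,EJ}).

The main structural results so far are sufficient conditions. Beiglb\"ock, Eder, Elgert and Schmock \cite{BEES} proved that randomized optimizers exist and satisfy a monotonicity principle. They deduced that a barrier is optimal for several classes of payoffs, including those with $f'''>0$, and observed for a payoff involving the running maximum that randomization may be needed. Barrier solutions for multiple stopping and for payoffs of maximum type are studied in \cite{DH,DZ}. To our knowledge, no necessary condition for a barrier solution was known.

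We answer both questions for continuous payoffs of polynomial growth and laws on $(0,\infty)$ with the matching moment. Let $v$ be the value of the problem. Let $v_H$ be the value when only hitting times of Borel subsets of space-time are allowed, that is, when the decision to stop may use only the present time and position. We prove the following.
\begin{enumerate}
\item The value $v$ is attained in the Brownian filtration, by a rule whose memory may be taken arbitrarily short. If $\mu$ has finite support, it is attained by a hitting time (Theorem~\ref{Thm:Existence}).
\item For a given $f$, we have $v_H=v$ for all $x_0$ and $\mu$ if and only if an exit time from a moving interval is always optimal. This is equivalent to a quasi-concavity condition on $f$ (Theorem~\ref{Thm:Dichotomy}).
\item If $f$ is differentiable and not quadratic on any interval, or if $f$ is piecewise affine, the condition holds exactly when $f''$ is monotone or is symmetric and unimodal (Theorem~\ref{Thm:Rigidity}). In these classes, the only payoffs which never need memory are those solved by the one-sided or the symmetric inverse first-passage problem.
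\item For a given Borel set of dates, we have $v_H=v$ for all $f$, all $x_0$ and all $\mu$ carried by the set if and only if it has zero Riesz capacity of order $1/2$ (Theorem~\ref{Thm:Dates}).
\end{enumerate}
The restriction in the third statement cannot be dropped (Proposition~\ref{Prop:Plateau}). For the remaining payoffs the criterion of the second statement applies, but we have no closed form for it.

Two ideas drive the proofs. The first is that a hitting time cannot stop a little mass, spread over many dates, in a region which most paths visit. A set which is present at many dates is too large to be hit so rarely. The optimizer wants to do exactly this whenever the benefit of continuing has a local minimum in space. The second idea is that such a minimum can be created by a suitable choice of $\mu$ as soon as the best position for a long wait differs from the best position for a short one. This is why unimodality of $f''$ is not enough and symmetry is forced.

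The results bear on model-free pricing when the law of realized variance is given. The upper bound for a call is always attained by a symmetric barrier. In particular, the example computed in \cite{BM} is not path-dependent, and we solve it in closed form. The lower bound for the same call cannot be approached by hitting times if the law has a bounded density and is supported away from zero.

The rest of the paper is organized as follows. Section~\ref{Section:Main} constructs the stopping times we need and then classifies payoffs and sets of dates. Section~\ref{Section:Application} treats the financial application. The longer proofs are in Appendices~\ref{App:Memory}--\ref{App:Plateau}.

\section{Main Results}\label{Section:Main}

\subsection{Problem formulation}

Let $W$ be a standard one-dimensional Brownian motion with usual filtration $\mathbb{F}$, and put $X:=x_0+W$. The payoff $f:\R\to\R$ is continuous and satisfies $|f(x)|\leq K(1+|x|^\alpha)$ for some $K$ and some $\alpha\geq1$. Let $\mathcal{M}$ be the set of probability measures on $(0,\infty)$ with a finite moment of order $\alpha/2$. The setting of \cite{BM} is that of Lipschitz $f$ and finitely supported $\mu$.

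A \emph{hitting time} is a time of the form
\[\tau_R:=\inf\{t>0\mid (t,X_t)\in R\},\qquad R\subset(0,\infty)\times\R\text{ Borel}.\]
For $\mu\in\mathcal{M}$ we compare
\begin{align*}
v(x_0,\mu)&:=\sup\left\{\E[f(X_\tau)]\mid \tau\text{ is an $\mathbb{F}$-stopping time, }\tau\sim\mu\right\},\\
v_H(x_0,\mu)&:=\sup\left\{\E[f(X_\tau)]\mid \tau\text{ is a hitting time, }\tau\sim\mu\right\}.
\end{align*}
A \emph{randomized stopping time} is a stopping time of any filtration $\mathbb{G}=\{\mathcal{G}_t\}$ in which $W$ is a Brownian motion, possibly on an extended probability space. We write $P_sV(x):=\E[V(x+W_s)]$ and $h_s:=P_sf-f$. A function is \emph{quadratic} if it is a polynomial of degree at most two.

We use one integrability fact throughout. The Burkholder--Davis--Gundy inequality gives
\[\E\left[|X_\sigma-X_{\sigma\wedge N}|^\alpha\right]\leq C_\alpha\,\E\left[((\sigma-N)^+)^{\alpha/2}\right].\]
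Hence, for fixed $\mu\in\mathcal{M}$, the variables $f(X_\sigma)$ are uniformly integrable over all randomized stopping times with $\P[\sigma>t+1]\leq\mu((t,\infty))$ for all $t\geq 0$. This covers the law $\mu$ and its images $\mu_n$ under the maps
\[t\mapsto[t]_n:=\min\{2^{-n}\lceil 2^nt\rceil,\,n\}.\]
If $\tau\sim\mu$ is a stopping time, then $[\tau]_n$ is a stopping time with the finitely supported law $\mu_n$, and $[\tau]_n\to\tau$.

\subsection{Construction of distribution-constrained stopping times}

We first show that randomization is never needed. The idea of drawing randomness from the past of the Brownian motion is used in \cite{BM}; see also \cite{DG} and, for Skorokhod embeddings, \cite{FF}. The additional difficulty here is that stopping may begin at once, so no initial piece of the path is free for this purpose.

\begin{lem}[Short Memory]\label{Lem:Memory}
Let $(s_n)_{n\in\mathbb{Z}}$ be strictly increasing, with limits $0$ and $\infty$. Let $\tau'$ be a randomized stopping time with values in $(0,\infty)$. There are $\mathbb{F}$-stopping times $\sigma_n$ with values in $(s_n,s_{n+1}]\cup\{\infty\}$, each a function of the path of $X$ on $[s_{n-1},s_{n+1}]$, such that $\tau:=\inf_n\sigma_n$ satisfies
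\[(\tau,X_\tau)\sim(\tau',X_{\tau'}).\]
\end{lem}

\begin{proof}
See Appendix~\ref{App:Memory}.
\end{proof}

\begin{thm}\label{Thm:Existence}
Let $x_0\in\R$ and $\mu\in\mathcal{M}$. The value $v(x_0,\mu)$ is unchanged if randomized stopping times are allowed, and it is attained by an $\mathbb{F}$-stopping time of the form in Lemma~\ref{Lem:Memory}. If $\mu$ has finite support, it is attained by a hitting time.
\end{thm}

\begin{proof}
Enlarge $\mathcal{F}_0$ by an independent uniform variable. By Theorem~3.1 of \cite{BEES}, a continuous reward which is uniformly integrable over the stopping times of law $\mu$ attains its maximum in this filtration. Together with Lemma~\ref{Lem:Memory}, this proves the first two claims.

Let $\mu$ be supported by $t_1<\cdots<t_r$, let $\tau$ be optimal, and set
\[a_k(x):=\P[\tau=t_k\mid\tau\geq t_k,\,X_{t_k}=x],\qquad a_r:=1.\]
Consider the rule which, if it has not yet stopped, stops at $t_k$ with probability $a_k(X_{t_k})$. By induction on $k$, it gives the same joint law of time and position as $\tau$. With the other $a_j$ fixed, its expected payoff and its $r$ stopping probabilities form a vector $c+\int a_k(x)\zeta(x)\,dx$ with $\zeta\in L^1(\R;\R^{r+1})$. By Lyapunov's theorem, in the form of \cite{DWW}, we can replace $a_k$ by an indicator without changing this vector. Doing so for $k=1,\ldots,r-1$ in turn gives an optimal hitting time.
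\end{proof}

Next we pass from finitely many dates to general laws. Fix a locally finite family of open intervals $J_i$, possibly unbounded, and signs $e_i\in\{-1,1\}$. For functions $\beta_i$ with values in $[-\infty,\infty]$, define
\[R(\beta):=\{(t,x)\mid x\in J_i\text{ and }e_ix\leq\beta_i(t)\text{ for some }i\}.\]
We call $\tau_{R(\beta)}$ a \emph{grid rule} if it is almost surely finite and all the $\beta_i$ equal $-\infty$ outside one finite set of dates. Two copies of $\R$ with opposite signs give exit times from a moving interval.

\begin{lem}[Compactness]\label{Lem:Compactness}
Let $\sigma_n$ be grid rules, with boundaries $\beta^n_i$, whose laws converge weakly to a probability measure $\mu$ on $(0,\infty)$. Suppose that $\mu$ is carried by a $\sigma$-compact set $E$ such that, almost surely, $X$ visits no endpoint of any $J_i$ at a time in $E$. Then, along a subsequence, the hypographs of the $\beta_i^n$ converge to those of upper semicontinuous functions $\beta_i$, and $(\sigma_n,X_{\sigma_n})$ converges in law to $(\tau,X_\tau)$, where $\tau=\tau_{R(\beta)}$.
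\end{lem}

\begin{proof}
See Appendix~\ref{App:Compactness}.
\end{proof}

The last lemma of this subsection limits what a hitting time can do. For a measure $\nu$ on $(0,\infty)$, define the energy
\[I(\nu):=\iint|t-s|^{-1/2}\,\nu(ds)\,\nu(dt).\]
The proof is the classical second moment bound for hitting probabilities (e.g.\ \cite{KX}). In one dimension it needs no information on the shape of the stopping set.

\begin{lem}[Energy Bound]\label{Lem:Energy}
Let $\tau$ be a hitting time with law $\mu$. For $0<a<b$ and $\rho\geq0$,
\begin{equation}\label{Eqn:Energy}
\P\left[a\leq\tau\leq b,\ |X_\tau-x_0|\leq\rho\right]^2\leq\frac{b}{\sqrt a}\,e^{\rho^2/a}\,\mu((0,b])\,I(\mu|_{[a,b]}).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $I:=I(\mu|_{[a,b]})$ is finite and positive. Let $\tau=\tau_R$ and let $\pi$ be the law of $(\tau,X_\tau)$. Let $\widetilde R$ be the union of $R$ and the points which are regular for $R$ with respect to the space-time process. This set is universally measurable and carries $\pi$ (see \cite[Section~I.11]{BG}). By the strong Markov property, $\tau\leq\tau_\Gamma$ almost surely for each compact $\Gamma\subset\widetilde R$. By inner regularity, it suffices to bound $\pi(\Gamma)^2$ for such $\Gamma$ contained in $[a,b]\times[x_0-\rho,x_0+\rho]$.

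For $\eta>0$, put
\[N_\eta:=\frac1{2\eta}\int_\Gamma 1_{\{|X_t-x|\leq\eta\}}\,\pi(dt,dx).\]
For distinct $s,t\in[a,b]$, the density of $(X_s,X_t)$ is at most $(2\pi)^{-1}(a|t-s|)^{-1/2}$. Thus
\[\E[N_\eta]\geq\frac{\pi(\Gamma)}{\sqrt{2\pi b}}\,e^{-(\rho+\eta)^2/(2a)},\qquad \E[N_\eta^2]\leq\frac{I}{2\pi\sqrt a}.\]
On $\{N_\eta>0\}$, the graph of $X$ comes within $\eta$ of $\Gamma$. Since $\Gamma$ is compact, the Cauchy--Schwarz inequality gives, as $\eta\downarrow0$,
\[\mu((0,b])\geq\P[\tau_\Gamma\leq b]\geq\frac{\sqrt a\,e^{-\rho^2/a}\,\pi(\Gamma)^2}{b\,I}.\qedhere\]
\end{proof}

\subsection{Classification of payoffs}

\begin{defn}
The payoff $f$ has the \emph{hitting property} if $v_H(x_0,\mu)=v(x_0,\mu)$ for all $x_0\in\R$ and $\mu\in\mathcal{M}$.
\end{defn}

Let $\mathcal{V}$ be the smallest family of functions which contains $f$ and is closed under the maps
\[V\mapsto\max\{f,\,P_sV-c\},\qquad s>0,\ c\in\R.\]
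These are the value functions of unconstrained problems with finitely many dates. Indeed, given $t_1<\cdots<t_r$ and penalties $\psi(t_k)$, define
\begin{equation}\label{Eqn:Snell}
V_r:=f,\qquad V_k:=\max\{f,\,P_{t_{k+1}-t_k}V_{k+1}-c_k\},\qquad c_k:=\psi(t_{k+1})-\psi(t_k).
\end{equation}
Then $V_k(X_{t_k})-\psi(t_k)$ is the Snell envelope of $f(X_{t_k})-\psi(t_k)$.

We call each function $C=P_sV-f$, with $s>0$ and $V\in\mathcal{V}$, a \emph{continuation premium}. Our criterion is the following condition:
\begin{equation}\tag{Q}
C(y)\geq\min\{C(x),C(z)\}\quad\text{for every continuation premium $C$ and all }x<y<z.
\end{equation}
In other words, every premium is quasi-concave. If $f$ is quadratic, every premium is constant and (Q) holds.

Each $V\in\mathcal{V}$ is continuous with polynomial growth, so $P_sV(x)$ is smooth in $(s,x)$ and real-analytic in $x$.

\begin{lem}\label{Lem:Quadratic}
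If $f$ is not quadratic, then $P_sV$ is not quadratic for any $s>0$ and $V\in\mathcal{V}$.
\end{lem}

\begin{proof}
The operator $P_s$ is injective on continuous functions of polynomial growth and maps the quadratic functions onto themselves. It thus suffices to show, by induction, that no $V\in\mathcal{V}$ is quadratic. If $V=\max\{f,P_sV'-c\}$ were quadratic, it would differ from $f$ and so agree with $P_sV'-c$ on an interval. By analyticity $P_sV'$ would be quadratic, and hence so would $V'$.
\end{proof}

The next lemma transfers the shape of any one premium to $f$ itself. Derivatives of $f$ are understood as distributions.

\begin{lem}[Location of the Maximum]\label{Lem:Shape}
Suppose that \textup{(Q)} holds and $f$ is not quadratic. For each premium $C$ there is $m\in[-\infty,\infty]$ such that $C$ is strictly increasing on $(-\infty,m)$ and strictly decreasing on $(m,\infty)$. Moreover, $f'''\geq0$ on $(-\infty,m)$ and $f'''\leq0$ on $(m,\infty)$.
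\end{lem}

\begin{proof}
\textit{Step 1:} Let $C$ be a premium with $C(y)<C(z)$ for some $y<z$. We claim that $f'''\geq0$ on $(-\infty,y)$. By (Q), the function $U:=(C-C(y))^+$ vanishes on $(-\infty,y]$. Also $V:=f+U$ belongs to $\mathcal{V}$. As $s\downarrow0$, the premia $C_s:=P_sV-f$ converge locally uniformly to $U$.

Let $J\subset(-\infty,y)$ be a compact interval. For small $s$ we have $\max_JC_s<C_s(z)$, so (Q) shows that $C_s$ is non-decreasing on $J$. On $J$ we have $V=f$, and therefore $C_s/s=(P_sV-V)/s$ converges to $f''/2$ as a distribution in the interior of $J$. This proves the claim. In the same way, $C(y)>C(z)$ implies $f'''\leq0$ on $(z,\infty)$.

\medskip\textit{Step 2:} Suppose that a premium $P_{s_0}V-f$ is constant on an interval. By Lemma~\ref{Lem:Quadratic} and analyticity, there is a subinterval $J$ on which $(P_sV)'''$ has a fixed strict sign for all $s$ near $s_0$. On $J$,
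\[(P_sV-f)'=(P_sV-P_{s_0}V)'=\frac12\int_{s_0}^s(P_uV)'''\,du.\]
Taking $s$ on either side of $s_0$ gives one premium which is strictly increasing on $J$ and one which is strictly decreasing there. By Step~1, $f'''=0$ inside $J$. This contradicts $f'''=(P_{s_0}V)'''\neq0$.

A continuous quasi-concave function which is constant on no interval has the stated form. The signs of $f'''$ then follow from Step~1.
\end{proof}

When (Q) fails, a single uniform component in the law is enough to defeat all hitting times.

\begin{lem}[Gap]\label{Lem:Gap}
If \textup{(Q)} fails, then $v_H(x_0,\mu)<v(x_0,\mu)$ for some $x_0$ and some $\mu$ which is a mixture of a uniform law on a compact subinterval of $(0,\infty)$ and finitely many atoms.
\end{lem}

\begin{proof}
See Appendix~\ref{App:Gap}.
\end{proof}

We can now prove the dichotomy.

\begin{thm}\label{Thm:Dichotomy}
The following are equivalent.
\begin{enumerate}
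\item[(i)] The payoff $f$ has the hitting property.
\item[(ii)] Condition \textup{(Q)} holds.
\item[(iii)] For every $x_0\in\R$ and $\mu\in\mathcal{M}$, there are an upper semicontinuous $\beta_-$ and a lower semicontinuous $\beta_+$, with values in $[-\infty,\infty]$, such that
\[\inf\{t>0\mid X_t\leq\beta_-(t)\text{ or }X_t\geq\beta_+(t)\}\]
has law $\mu$ and is optimal.
\end{enumerate}
If these hold, $f$ is not quadratic and $\mu$ has finite support, then the optimizer is almost surely unique.
\end{thm}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{Lem:Gap}. Assume (ii).

\medskip\textit{Step 1:} Let $\mu=\sum_{k=1}^rp_k\delta_{t_k}$ with all $p_k>0$. If $f$ is quadratic, all stopping times of law $\mu$ have the same payoff by Wald's identities. We may then choose at each date any interval which gives the right stopping probability.

Suppose that $f$ is not quadratic. Since mixtures are allowed by Theorem~\ref{Thm:Existence}, the value is a finite concave function of the weights on the simplex. It has a supergradient $(\psi(t_k))_k$ at the interior point $p$. Every optimizer for $\mu$ therefore maximizes $\E[f(X_\tau)-\psi(\tau)]$ over all stopping times with values in $\{t_1,\ldots,t_r\}$.

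In the notation of \eqref{Eqn:Snell}, let $C_k:=P_{t_{k+1}-t_k}V_{k+1}-f$. At a date $t_k<t_r$, such a maximizer must continue where $C_k>c_k$ and stop where $C_k<c_k$. By Lemma~\ref{Lem:Shape}, the set $\{C_k>c_k\}$ is an open interval and $\{C_k=c_k\}$ has at most two points. The optimizer is thus unique, and it is a grid rule for two copies of $\R$ with opposite signs.

\medskip\textit{Step 2:} For general $\mu\in\mathcal{M}$, let $\sigma_n$ be the optimal grid rule for $\mu_n$. There are no finite endpoints, so Lemma~\ref{Lem:Compactness} applies with $E=(0,\infty)$. It gives an exit time $\sigma\sim\mu$ of the form in (iii). For any stopping time $\tau\sim\mu$, uniform integrability yields, along the subsequence,
\[\E[f(X_\sigma)]=\lim_n\E[f(X_{\sigma_n})]\geq\lim_n\E[f(X_{[\tau]_n})]=\E[f(X_\tau)].\qedhere\]
\end{proof}

To make (Q) explicit, we distinguish three types of payoff.
\begin{itemize}
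\item[(L)] $f'$ is convex.
\item[(U)] $f'$ is concave.
\item[(S)] For some $m\in\R$, the function $f$ is the sum of an affine function and a function of $|x-m|$, the derivative $f'$ is concave on $(m,\infty)$, and $f'(m-)\leq f'(m+)$.
\end{itemize}
Type (S) says that $f''$ is symmetric and unimodal, with a non-negative atom allowed at the mode. Part (a) below is close to the barrier results of \cite{BEES}. The new content is the converse.

\begin{thm}\label{Thm:Rigidity}
\begin{enumerate}
\item[(a)] Payoffs of types \textup{(L)}, \textup{(U)} and \textup{(S)} have the hitting property. For every $x_0$ and $\mu\in\mathcal{M}$, there is an optimizer of the respective form
\[\inf\{t>0\mid X_t\leq\beta(t)\},\quad\inf\{t>0\mid X_t\geq\beta(t)\},\quad\inf\{t>0\mid|X_t-m|\geq\beta(t)\}.\]
\item[(b)] If $f$ has the hitting property, there is $m\in[-\infty,\infty]$ such that $f'$ is convex on $(-\infty,m)$ and concave on $(m,\infty)$, with $f'(m-)\leq f'(m+)$ if $m$ is finite.
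\item[(c)] Suppose that $f$ is differentiable and not quadratic on any interval, or that $f$ is piecewise affine. Then $f$ has the hitting property if and only if it is of type \textup{(L)}, \textup{(U)} or \textup{(S)}.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Step 1:} Among functions of polynomial growth, consider the cone of non-decreasing functions in case (L), of non-increasing functions in case (U), and of non-increasing functions of $|x-m|$ in case (S). This cone is preserved by $P_s$ and by $U\mapsto(U-c)^+$, and it contains $h_s=\frac12\int_0^sP_uf''\,du$. Every premium has the form $h_s+P_sU$, where $U=0$ or $U=(C-c)^+$ for an earlier premium $C$. By induction, all premia lie in the cone, so (Q) holds. The grid rules in the proof of Theorem~\ref{Thm:Dichotomy} can then be taken one-sided or symmetric, and this form passes to the limit. This proves (a).

\medskip\textit{Step 2:} Let $f$ have the hitting property. We may assume that it is not quadratic. Apply Lemma~\ref{Lem:Shape} to $h_s$, and call the resulting point $m_s$. Then $f'$ is convex to the left of $m_s$ and concave to the right. If $m_s$ is finite, the monotonicity of $h_s$ on either side gives
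\begin{equation}\label{Eqn:Pinned}
f'(m_s-)\leq(P_sf)'(m_s)\leq f'(m_s+).
\end{equation}
This proves (b). A piecewise affine $f$ then has at most one kink, which is convex, so it is of type (S).

\medskip\textit{Step 3:} Suppose further that $f$ is differentiable and not quadratic on any interval. Since $f'''=0$ between $m_s$ and $m_{s'}$, the point $m_s=m$ does not depend on $s$. If it is infinite, $f$ is of type (L) or (U). Otherwise, \eqref{Eqn:Pinned} gives $(P_sf)'(m)=f'(m)$ for all $s>0$, that is,
\[\int_0^\infty\left[f(m+y)-f(m-y)-2f'(m)\,y\right]y\,e^{-y^2/(2s)}\,dy=0\qquad\text{for all }s>0.\]
By uniqueness of Laplace transforms the bracket vanishes, and $f$ is of type (S).
\end{proof}

The final computation is the one-dimensional balance law for critical points which do not move under the heat flow \cite{MS}. Since quadratic payoffs are of all three types, Theorem~\ref{Thm:Rigidity} decides the question for every real-analytic payoff. For example, $x^3-x^4$ and $\log(1+e^x)$ have the hitting property. The payoff $x^3-x^4-x^6$ does not, although its second derivative is strictly concave.

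Some restriction is needed in part (c).

\begin{prop}\label{Prop:Plateau}
A payoff with $f''=1_{[-2,2]}+1_{[-2,3]}$ has the hitting property, but is not of type \textup{(L)}, \textup{(U)} or \textup{(S)}.
\end{prop}

\begin{proof}
See Appendix~\ref{App:Plateau}.
\end{proof}

\subsection{Classification of sets of dates}

By Theorem~\ref{Thm:Existence}, finitely many dates never produce a gap. By Lemma~\ref{Lem:Gap}, an interval of dates can. We now find the exact threshold. We first give a large class of examples with a gap at every starting point.

\begin{prop}\label{Prop:Concave}
Let $f$ be concave, Lipschitz and not affine. Let $\mu\in\mathcal{M}$ satisfy $a:=\inf\operatorname{supp}\mu>0$ and
\begin{equation}\label{Eqn:Faint}
I(\mu|_{[a,b]})=o\left(\mu([a,b])\right)\quad\text{as }b\downarrow a.
\end{equation}
Then $v_H(x_0,\mu)<v(x_0,\mu)$ for every $x_0$. Condition \eqref{Eqn:Faint} holds if $\mu$ has a bounded density near $a$.
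\end{prop}

\begin{proof}
Write $v=v(x_0,\mu)$ and $w:=\mu([a,b])>0$, and let $L$ be the Lipschitz constant of $f$. A density bounded by $\Lambda$ gives $I(\mu|_{[a,b]})\leq4\Lambda w\sqrt{b-a}$, which proves the last claim. In general $I(\mu|_{[a,b]})\geq w^2/\sqrt{b-a}$, so \eqref{Eqn:Faint} implies $w=o(\sqrt{b-a})$.

\medskip\textit{Step 1:} We have $-L\sqrt s\leq h_s\leq0$, and $h_s$ decreases in $s$. For every $\tau\sim\mu$, concavity and optional sampling give
\[\E[f(X_\tau)]\leq\E[f(X_{\tau\wedge b})]\leq P_bf(x_0)+Lw\sqrt{b-a}=P_bf(x_0)+o(b-a).\]
The map $t\mapsto P_tf(x_0)$ has a strictly negative derivative at $a$. Hence $\gamma:=P_af(x_0)-v>0$.

\medskip\textit{Step 2:} Let $\tau\sim\mu$ be a hitting time. Independently of $W$ and of each other, draw $T_1\sim\mu(\cdot\mid[a,b])$, $T_2\sim\mu(\cdot\mid(b,\infty))$, and a coin with success probability $w$. On success, stop at $T_1$. Otherwise stop at $\tau$ if $\tau>b$, and at $T_2$ if $\tau\leq b$. This randomized stopping time has law $\mu$. With $H(x):=\int|h_s(x)|\,\mu(ds)$, it follows that
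\[v\geq w\,P_bf(x_0)+(1-w)\,\E[f(X_\tau)]-\E[H(X_\tau);\,\tau\leq b].\]

The function $H$ is bounded. It tends to zero at infinity by dominated convergence, because $f'$ has limits at $\pm\infty$. By \eqref{Eqn:Energy} and \eqref{Eqn:Faint}, we have $\P[\tau\leq b,\,|X_\tau-x_0|\leq\rho]=o(w)$ for each $\rho$, uniformly in $\tau$. Thus $\E[H(X_\tau);\tau\leq b]=o(w)$, and
\[(1-w)\left(v-\E[f(X_\tau)]\right)\geq w\,(\gamma-o(1))\]
uniformly in $\tau$. It remains to fix $b$ close enough to $a$.
\end{proof}

In the other direction, we imitate an arbitrary stopping time by one which stops in the left part of each cell of a fine lattice. Let $\mathcal{W}$ be the $1$-Wasserstein distance between measures of equal mass. By Kantorovich--Rubinstein duality, it depends only on their difference. The point of the next lemma is that the error does not depend on the number of dates.

\begin{lem}\label{Lem:Comb}
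Let $\ell>0$, and take $J_i=(i\ell,(i+1)\ell)$ and $e_i=1$ for $i\in\mathbb{Z}$. For each stopping time $\tau$ with finitely many values in $(0,\infty)$, there is a grid rule $\sigma\sim\tau$ such that the laws of $X_\sigma$ and $X_\tau$ are at $\mathcal{W}$-distance at most $2\ell$.
\end{lem}

\begin{proof}
Let $\P[\tau=t_k]=p_k$. We construct $\sigma$ date by date. Let $\theta_k$ and $\widehat\theta_k$ be the sub-probability laws of $X_{t_k}$ on $\{\tau\geq t_k\}$ and on $\{\sigma\geq t_k\}$. Inductively they have equal mass. Put $d_k:=\mathcal{W}(\theta_k,\widehat\theta_k)$, so that $d_1=0$.

Write $\theta_k=\kappa_k+\lambda_k$ for the parts which $\tau$ stops and continues. An optimal transport plan gives a splitting $\widehat\theta_k=\kappa'+\lambda'$ with
\[\mathcal{W}(\kappa_k,\kappa')+\mathcal{W}(\lambda_k,\lambda')\leq d_k.\]
Since $\widehat\theta_k$ has no atoms, we can choose $\beta_i(t_k)$ so that the part $\widehat\kappa_k$ which $\sigma$ stops satisfies $\widehat\kappa_k(J_i)=\kappa'(J_i)$ for every $i$. Let $\widehat\lambda_k:=\widehat\theta_k-\widehat\kappa_k$. Then $\widehat\lambda_k-\lambda'=\kappa'-\widehat\kappa_k$, so
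\[\mathcal{W}(\widehat\lambda_k,\lambda')=\mathcal{W}(\widehat\kappa_k,\kappa')\leq\ell p_k.\]
Gaussian convolution does not increase $\mathcal{W}$, so $d_{k+1}\leq\mathcal{W}(\lambda_k,\widehat\lambda_k)$, where $d_{k+1}:=0$ at the last date. Hence
\[\mathcal{W}(\kappa_k,\widehat\kappa_k)+d_{k+1}\leq d_k+2\ell p_k.\]
Summing over $k$ completes the proof.
\end{proof}

A Borel set has \emph{zero $\frac12$-capacity} if it carries no probability measure of finite energy $I$. By Frostman's theorem, this holds if its Hausdorff dimension is below $1/2$ and fails if it is above $1/2$.

\begin{thm}\label{Thm:Dates}
Let $E\subset(0,\infty)$ be a Borel set.
\begin{enumerate}
\item[(a)] If $E$ has zero $\frac12$-capacity, then $v_H(x_0,\mu)=v(x_0,\mu)$ for every payoff $f$, every $x_0$, and every $\mu\in\mathcal{M}$ carried by $E$.
\item[(b)] Otherwise, $E$ carries a compactly supported law $\mu$ such that $v_H(x_0,\mu)<v(x_0,\mu)$ for every $x_0$ and every concave, Lipschitz, non-affine $f$.
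\end{enumerate}
\end{thm}

\begin{proof}
\textit{Step 1:} Let $E$ have zero capacity. We recall why $X$ misses any given level $x$ at the times of a compact set $F\subset E$. Let $\nu$ be the law of $\inf\{t\in F\mid X_t=x\}$ on the event that it is finite. It has no atoms, and the strong Markov property gives
\[\P[|X_t-x|\leq\eta]\geq\int_{(0,t)}\P[|W_{t-s}|\leq\eta]\,\nu(ds).\]
Dividing by $2\eta$ and using Fatou's lemma, we find $\int_{(0,t)}(t-s)^{-1/2}\nu(ds)\leq t^{-1/2}$. Thus $I(\nu)<\infty$, and so $\nu=0$.

\medskip\textit{Step 2:} Let $\mu$ be carried by $E$, and hence by a $\sigma$-compact subset of $E$. Let $\tau\sim\mu$ be optimal and fix $\ell>0$. Apply Lemma~\ref{Lem:Comb} to each $[\tau]_n$. By Step~1, Lemma~\ref{Lem:Compactness} applies to the resulting grid rules and gives a hitting time $\sigma^\ell\sim\mu$. Since $\mathcal{W}$ is weakly lower semicontinuous, the laws of $X_{\sigma^\ell}$ and $X_\tau$ are at distance at most $2\ell$. By uniform integrability, $\E[f(X_{\sigma^\ell})]\to\E[f(X_\tau)]$ as $\ell\downarrow0$. This proves (a).

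\medskip\textit{Step 3:} Let $E$ carry a non-zero measure $\nu$ of finite energy. After restricting $\nu$ to a suitable compact subset of $E$, we may assume that $\int|t-s|^{-1/2}\nu(ds)\leq M$ on its support. Let $a:=\min\operatorname{supp}\nu$ and $\mu(dt):=c\,(t-a)\,\nu(dt)$, where $c$ is the normalizing constant. Since $\nu$ has no atoms, $a=\min\operatorname{supp}\mu$. Moreover,
\[I(\mu|_{[a,b]})\leq cM(b-a)\,\mu([a,b]).\]
Proposition~\ref{Prop:Concave} now gives (b).
\end{proof}

In part (a) we do not claim that a hitting time attains the value, except when $E$ is finite.

\section{Application to Option Bounds with a Volatility Outlook}\label{Section:Application}

\subsection{Model-free bounds}

Following \cite{BM}, let the price of an asset be a continuous martingale $Y$ on $[0,T]$. We know only that $Y_0=x_0$ and $\langle Y\rangle_T\sim\mu$, with $\mu\in\mathcal{M}$. By the Dambis--Dubins--Schwarz theorem, $Y_T$ has the law of $X_\tau$ for a randomized stopping time $\tau\sim\mu$. Conversely, each $\tau\sim\mu$ gives the model $Y_t=X_{\tau\wedge t/(T-t)}$. By Theorem~\ref{Thm:Existence}, the largest price of the claim $f(Y_T)$ is $v(x_0,\mu)$, and some model attains it. The smallest price is obtained from $-f$.

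A finite portfolio of calls and puts has a piecewise affine payoff. By Theorem~\ref{Thm:Rigidity}, it has the hitting property exactly when it is an affine claim plus a non-negative number of calls at one strike. Call spreads, strangles and butterflies all require path-dependent rules for some outlook and initial price.

\subsection{The upper bound for a call}

The payoff $f(x)=x^+$ is of type (S). For every outlook with $\int\sqrt t\,\mu(dt)<\infty$, the upper bound is therefore attained by a time $\inf\{t>0\mid|X_t|\geq\beta(t)\}$. This is the form of Anulova's solution of the inverse first-passage problem \cite{Anulova}.

The two-atom example of \cite{BM} has $x_0=0$ and $\mu=\frac12\delta_{10}+\frac12\delta_{20}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $q:=\Phi^{-1}(3/4)$. By Theorems~\ref{Thm:Dichotomy} and~\ref{Thm:Rigidity}, the optimizer is unique and is given by
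\[\{\tau=10\}=\{|W_{10}|\geq q\sqrt{10}\}.\]
Gaussian integration gives
\[v(0,\mu)=\sqrt{10}\left(\frac{\phi(q)}2+\frac{2\Phi(\sqrt2\,q)-1}{\sqrt\pi}\right)\approx1.68.\]
The overlap of the two conditional densities reported in \cite{BM} is thus not a feature of the exact optimizer.

\subsection{The lower bound for a call}

The payoff $-x^+$ is concave. By Proposition~\ref{Prop:Concave}, hitting times cannot approach the lower bound for any outlook in $\mathcal{M}$ which has a bounded density and is supported away from zero. Every finitely supported approximation of such an outlook is nevertheless solved by a hitting time.

An explicit case shows what replaces the barrier. Let $x_0=0$, and let $\mu$ have density $\frac12$ on $(0,1)$ and mass $\frac12$ at $1$. For $f(x)=x^+$, the function $h_s$ has its unique maximum $\sqrt{s/(2\pi)}$ at zero. Hence every $\tau\sim\mu$ satisfies
\[\E[W_\tau^+]=\E[W_1^+]-\E[h_{1-\tau}(W_\tau)]\geq\frac{2}{3\sqrt{2\pi}},\]
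with equality exactly when $W_\tau=0$ on $\{\tau<1\}$.

Equality is achieved by stopping before time $1$ at the rate $k(t)\,dL_t$, where $L$ is the local time at zero and $k(t):=\sqrt{2\pi t}/(2-2t)$. Indeed, the density $u(t)$ of the surviving paths at zero solves the Volterra equation
\[u(t)=\frac1{\sqrt{2\pi t}}-\int_0^t\frac{k(s)u(s)}{\sqrt{2\pi(t-s)}}\,ds.\]
Its unique locally integrable solution on $[0,1)$ is $u(t)=(1-t)/\sqrt{2\pi t}$, so the stopping density is $ku=\frac12$. Lemma~\ref{Lem:Memory} turns this rule into an $\mathbb{F}$-stopping time.

No hitting time is optimal here. If one were, then with $\rho=0$ and $a=b/2$ the left side of \eqref{Eqn:Energy} would equal $b^2/16$, while the right side is $O(b^3)$ as $b\downarrow0$.

\appendix

\section{Proof of Lemma~\ref{Lem:Memory}}\label{App:Memory}

On each interval $(s_n,s_{n+1}]$ we use $X_{s_{n-1}}$ as the source of randomness. We transform it so that it is uniform among the surviving paths with a given present position.

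\begin{proof}
\textit{Step 1:} Let $E_n:=\{\tau'>s_n\}$. If $E_n$ is null, set $\sigma_n:=\infty$. Otherwise let $\P_n:=\P[\,\cdot\mid E_n]$ and let $Y^n$ be the path of $X$ on $[s_n,s_{n+1}]$. Let $\tau_n'$ equal $\tau'$ if $\tau'\leq s_{n+1}$, and $\infty$ otherwise. Define
\[A^n_t:=\P_n[\tau'\leq t\mid Y^n],\qquad t\in[s_n,s_{n+1}].\]
The increments of $X$ after $t$ are independent of $\mathcal{G}_t$, so $A^n_t$ is almost surely a function of the path on $[s_n,t]$. Regularizing along the rationals, we take $A^n$ to be a non-decreasing, right-continuous functional of $Y^n$, adapted to its right-continuous filtration.

For $u\in[0,1]$, let $S_n(Y^n,u)$ be the first $t$ with $A^n_t\geq u$. If $U$ is uniform and independent of $Y^n$ under $\P_n$, then $(Y^n,S_n(Y^n,U))$ has the law of $(Y^n,\tau_n')$. In particular the value $s_n$ has probability zero, and we replace it by $\infty$.

Under $\P_n$ the pair $(X_{s_{n-1}},X_{s_n})$ has a density. The conditional distribution function $F_n(\cdot\mid x)$ of $X_{s_{n-1}}$ given $X_{s_n}=x$ can therefore be taken continuous. Then
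\[U_n:=F_n(X_{s_{n-1}}\mid X_{s_n})\]
is uniform and independent of $X_{s_n}$ under $\P_n$. Set $\sigma_n:=S_n(Y^n,U_n)$. This is an $\mathbb{F}$-stopping time of the required kind.

\medskip\textit{Step 2:} Call $G\in\mathcal{G}_{s_n}$ \emph{matched} if $(X_{s_{n-1}},X_{s_n})$ has the same sub-probability law on $G$ as on $E_n$. Conditionally on a matched event, $U_n$ is uniform and independent of $Y^n$, and $Y^n$ has its $\P_n$-law. Thus $(Y^n,\sigma_n)$ has the same law on $G$ as $(Y^n,\tau_n')$ has on $E_n$. In particular, $G\cap\{\sigma_n=\infty\}$ is matched at index $n+1$.

Start this induction from $G=E_N$ and put $\tau^N:=\inf_{n\geq N}\sigma_n$. We find that $(\tau^N,X_{\tau^N})$ and $(\tau',X_{\tau'})$ have the same law on $E_N$.

\medskip\textit{Step 3:} As $N\to-\infty$ we have $\P[E_N]\to1$, so the law of $(\tau^N,X_{\tau^N})$ converges in total variation to that of $(\tau',X_{\tau'})$. Also $\tau^N\downarrow\tau$, so $\P[\tau<t]=\P[\tau'<t]$ for all $t$. Hence $\tau>0$ almost surely. On this event $\sigma_n=\infty$ whenever $s_{n+1}<\tau$, and so $\tau^N=\tau$ for all sufficiently negative $N$. The claim follows.
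\end{proof}

\section{Proof of Lemma~\ref{Lem:Compactness}}\label{App:Compactness}

Compactness of barriers and perturbation by a small drift are standard tools for the inverse first-passage problem; see \cite{Anulova,EJ} and Lemma~4.3 of \cite{BEES}. Here a piece of the barrier may also shrink to an endpoint of $J_i$. The assumption on $E$ ensures that no mass is stopped there.

\begin{proof}
\textit{Step 1:} The hypograph of $\beta_i^n$ is a non-empty compact subset of $[0,\infty]\times[-\infty,\infty]$. Along a diagonal subsequence, it converges in the Hausdorff metric for each $i$. The limit is the hypograph of an upper semicontinuous function $\beta_i$, and
\begin{itemize}
\item[(1)] if $t_n\to t$, then $\limsup_n\beta^n_i(t_n)\leq\beta_i(t)$;
\item[(2)] for each $t$ there are $t_n\to t$ with $\beta^n_i(t_n)\to\beta_i(t)$.
\end{itemize}
The laws of $(X,\sigma_n)$ are tight. By Skorokhod's representation theorem, along a further subsequence there are copies $(X^n,\sigma_n)$ which converge almost surely to a pair $(X,\sigma)$, with the paths converging locally uniformly. Here $X$ is a Brownian motion started at $x_0$, and $\sigma\sim\mu$.

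\medskip\textit{Step 2:} Let $R:=R(\beta)$, and define $R^\circ$ in the same way with strict inequalities. By local finiteness, for almost every outcome there is an index $i$ such that, for infinitely many $n$,
\[X^n_{\sigma_n}\in J_i\quad\text{and}\quad e_iX^n_{\sigma_n}\leq\beta_i^n(\sigma_n).\]
Since $\sigma\in E$, the point $X_\sigma$ is not an endpoint of $J_i$. By (1), $(\sigma,X_\sigma)\in R$, so $\tau_R\leq\sigma$.

If $(t,X_t)\in R^\circ$ with $t>0$, then (2) gives $t_n\to t$ with $(t_n,X^n_{t_n})\in R(\beta^n)$ for large $n$. Hence $\sigma\leq t$. We have shown that $\tau_R\leq\sigma\leq\tau_{R^\circ}$.

\medskip\textit{Step 3:} Fix $i$ and rationals $0<a<b$. Let $A$ be the set of paths $\omega$ with $\omega_t\in J_i$ and $e_i\omega_t\leq\beta_i(t)$ for some $t\in[a,b]$. Define $A^\circ$ in the same way with a strict inequality. Both are countable unions of closed sets. Write $\omega^\theta_t:=\omega_t-e_i\theta t$.

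If $\omega^\theta\in A$, then $\omega^{\theta'}\in A^\circ$ for all $\theta'$ slightly larger than $\theta$. The set $\{\theta\mid\omega^\theta\in A\setminus A^\circ\}$ is therefore countable. By Fubini's theorem, $\P[X^\theta\in A\setminus A^\circ]=0$ for some $\theta$. By the Cameron--Martin theorem the same holds for $\theta=0$. Taking the union over $i$, $a$ and $b$ gives $\tau_R=\tau_{R^\circ}$ almost surely, and hence $\sigma=\tau_R$.
\end{proof}

\section{Proof of Lemma~\ref{Lem:Gap}}\label{App:Gap}

We start at a strict local minimum of a premium and require a small mass $\varepsilon$ to be stopped very early. This mass is too small for a hitting time to collect near the starting point, and too large to be collected far away. A hitting time must collect it at an intermediate distance, where it gives up a larger premium.

\begin{proof}
\textit{Step 1:} Since (Q) fails, $f$ is not quadratic. There are $V\in\mathcal{V}$, $s_0>0$ and $y_1<y_2<y_3$ such that $C_s:=P_sV-f$ satisfies
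\[C_s(y_2)<\min\{C_s(y_1),C_s(y_3)\}\]
for $s=s_0$, and hence for all $s$ near $s_0$. The function $g(s):=\min_{[y_1,y_3]}C_s$ is locally Lipschitz. Choose such an $s$, call it $t_1$, at which $g$ is differentiable.

If $x$ minimizes $C_{t_1}$ on $[y_1,y_3]$, then $s\mapsto C_s(x)-g(s)$ has a minimum at $t_1$. Therefore
\[\tfrac12(P_{t_1}V)''(x)=g'(t_1).\]
By Lemma~\ref{Lem:Quadratic}, the left side is a non-constant analytic function of $x$. So there are finitely many minimizers, all in $(y_1,y_3)$. Let $x_0$ be one of them, and put
\[D(t,x):=C_{t_1-t}(x)-C_{t_1}(x_0).\]
This function is continuous on $[0,t_1/2]\times\R$, with polynomial growth in $x$ uniformly in $t$. Since $x_0$ is a strict local minimizer, we can fix $\rho>0$ such that
\[\eta:=\min\{D(0,x)\mid\rho\leq|x-x_0|\leq5\rho\}>0.\]

\medskip\textit{Step 2:} By the definition of $\mathcal{V}$, there are dates $t_1<\cdots<t_r$ and penalties $\psi(t_k)$, with $\psi(t_1)=0$, such that $V=V_1$ in \eqref{Eqn:Snell}. Let $0<\delta<t_1/4$ and set $\psi:=0$ on $[\delta,2\delta]$. The process $P_{t_1-t}V(X_t)$ is a martingale on $[0,t_1]$. So every randomized stopping time $\tau$ with values in $[\delta,2\delta]\cup\{t_1,\ldots,t_r\}$ satisfies
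\begin{align}
\E[f(X_\tau)-\psi(\tau)]&\leq\E[f(X_\tau);\,\tau\leq2\delta]+\E[V(X_{t_1});\,\tau>2\delta]\nonumber\\
&=P_{t_1}V(x_0)-\E[C_{t_1-\tau}(X_\tau);\,\tau\leq2\delta].\label{Eqn:Partial}
\end{align}
Equality holds if, on $\{\tau>2\delta\}$, the time $\tau$ follows the optimal rule of \eqref{Eqn:Snell}.

Put $\varepsilon:=e^{-2\rho^2/\delta}$ and choose $z$ with $\P[|W_1|\leq z]=\varepsilon$. Let $T$ be uniform on $[\delta,2\delta]$ and independent of $W$. Let $\tau_0$ stop at $T$ if $|W_T|\leq z\sqrt T$, and otherwise follow the optimal rule of \eqref{Eqn:Snell}. Its law $\mu$ has density $\varepsilon/\delta$ on $[\delta,2\delta]$, and its remaining mass lies on $\{t_1,\ldots,t_r\}$.

Now let $\tau\sim\mu$ be any hitting time. The terms $\E[\psi(\cdot)]$ agree for $\tau$ and $\tau_0$. By Theorem~\ref{Thm:Existence} and \eqref{Eqn:Partial},
\begin{equation}\label{Eqn:Loss}
v(x_0,\mu)-\E[f(X_\tau)]\geq\E[D(\tau,X_\tau);\,\tau\leq2\delta]-\E[D(\tau_0,X_{\tau_0});\,\tau_0\leq2\delta].
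\end{equation}

\medskip\textit{Step 3:} Let $\delta\downarrow0$. All estimates below are uniform in $\tau$. On $\{\tau_0\leq2\delta\}$ we have $|X_{\tau_0}-x_0|\leq z\sqrt{2\delta}\to0$, so the last term of \eqref{Eqn:Loss} is $o(\varepsilon)$. We split $\{\tau\leq2\delta\}$ into three events, according to the size of $|X_\tau-x_0|$.

First, $I(\mu|_{[\delta,2\delta]})=\frac83\varepsilon^2\delta^{-1/2}$, so Lemma~\ref{Lem:Energy} gives
\[\P[\tau\leq2\delta,\,|X_\tau-x_0|\leq\rho]^2\leq\tfrac{16}3\,\varepsilon^3e^{\rho^2/\delta}=\tfrac{16}3\,\varepsilon^{5/2}.\]
This event has probability $o(\varepsilon)$, and $D$ is bounded on it.

Second, the event $\{\tau\leq2\delta,\,|X_\tau-x_0|>5\rho\}$ has probability at most $2e^{-25\rho^2/(4\delta)}$. By the Cauchy--Schwarz inequality and the growth of $D$, it contributes $O(e^{-25\rho^2/(8\delta)})=o(\varepsilon)$.

The remaining event has probability $\varepsilon(1-o(1))$, and $D(\tau,X_\tau)\geq\eta-o(1)$ on it. For small $\delta$, \eqref{Eqn:Loss} therefore gives
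\[v(x_0,\mu)-v_H(x_0,\mu)\geq\eta\varepsilon/2.\qedhere\]
\end{proof}

\section{Proof of Proposition~\ref{Prop:Plateau}}\label{App:Plateau}

Reflection keeps the maximum of each premium inside an interval on which $f''$ is constant. On that interval, Sturm's argument for the heat equation prevents a second maximum from forming.

\begin{proof}
The function $f''$ is neither monotone nor symmetric, so $f$ is of none of the three types. By Theorem~\ref{Thm:Dichotomy}, it remains to verify (Q).

\medskip\textit{Step 1:} Let $\mathcal{K}$ be the cone of bounded Borel functions $U$ such that, for all $y>0$,
\[U(z-y)\leq U(z+y)\ \text{ if }z\leq0,\qquad U(z-y)\geq U(z+y)\ \text{ if }z\geq1.\]
It contains $f''$. It is preserved by $U\mapsto(U-c)^+$ and, by the reflection principle, by $P_s$. Hence it contains all premia. In particular, each premium is non-decreasing on $(-\infty,0]$ and non-increasing on $[1,\infty)$.

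\medskip\textit{Step 2:} Let $V\in\mathcal{V}$ be such that $V-f$ is quasi-concave. By induction, it suffices to show that $C_s:=P_sV-f$ is quasi-concave for all $s>0$. On $|x|<2$ we have $\partial_sC_s=\frac12C_s''+1$. For $0<\eta<1$, the function
\[d(s,x):=C_s(x+\eta)-C_s(x)\]
is thus continuous on $[0,\infty)\times[-1,1]$ and solves the heat equation for $s>0$. By Step~1, $d(s,-1)\geq0\geq d(s,1)$. By quasi-concavity of $V-f$, no negative value of $d(0,\cdot)$ lies to the left of a positive one. So no negative value of $d$ precedes a positive one along the parabolic boundary, traversed from left to right.

If $C_s$ were not quasi-concave, Step~1 would give $0<x<x'<1$ with $C_s'(x)<0<C_s'(x')$. For small $\eta$ we would have $d(s,x)<0<d(s,x')$. By the maximum principle, these two points are joined to the parabolic boundary of $[0,s]\times[-1,1]$ by paths in $\{d<0\}$ and in $\{d>0\}$, respectively. The order of their endpoints forces the paths to meet, which is impossible.
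\end{proof}

\end{document}
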